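\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\title{The Price of Loop Latency in Quantizers with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the white-noise model, the mean squared error (MSE) of an optimal quantizer with error feedback decays exponentially in the oversampling ratio $\lambda$. This presumes that every error is fed back within one sampling period, however short. We determine what oversampling achieves when the loop needs $m$ samples, or $\tau=m/\lambda$ Nyquist intervals, and the error is measured after a fixed bandlimited system. We first use the white-noise model with a fixed signal-to-noise ratio. For fixed $m$, the optimal exponent is the root of an equation involving one Laguerre polynomial. For fixed $\tau$, the MSE is $\exp(-(1+o(1))\ln^2\lambda/(16\tau))$, and we find it up to a factor $1+o(1)$. Feedback ceases to improve the order of the MSE at the sharp threshold $\tau\sim\pi^{-2}\ln\lambda$. We then take a one-bit quantizer whose comparator always retains some randomness, count its overload errors, and allow arbitrary nonlinear feedback. The constants $1/16$ and $\pi^{-2}$ remain optimal. For short delays the white-noise prediction fails, and the optimal MSE of this quantizer is $\exp(-\Theta(\sqrt\lambda))$.
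\end{abstract}

\section{Introduction}

Oversampling allows a coarse quantizer to represent a signal accurately. If the errors of the quantizer are white and are merely averaged, the MSE in the signal band is inversely proportional to the oversampling ratio $\lambda$. A quantizer with error feedback, of which the $\Delta\Sigma$ modulator is the main example, does much better. It adds filtered past errors to its input and thereby moves the noise out of the band.

The limits of this technique are well understood when the static quantizer is modeled as a source of white noise with a fixed signal-to-noise ratio (SNR) $\gamma$. Put $\nu=\gamma+1$. Derpich {\it et al.} \cite{derpich} obtained the decay $O(\nu^{-\lambda})$ using pre- and post-filters. Ordentlich and Erez \cite{ordentlich} reduced the design of the feedback filter, under arbitrary constraints, to the prediction of a bandlimited process from its noisy past. Ohno, Shiraki, Tariq, and Nagahara \cite{ohno} characterized the optimal filter for an unknown input spectrum and showed that its MSE obeys $D(\nu,\lambda)=D(\nu^\lambda,1)$.

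For one-bit quantization of bounded signals, no noise model is needed. Every polynomial order of accuracy was attained in \cite{daubechies}, and exponential accuracy in \cite{gunturk,deift}. Exponential lower bounds are given in \cite{krahmer}.

All these decay rates are obtained with a loop that responds within one sampling period. However, a physical loop takes a certain time to respond, and this time does not shrink when the clock is made faster. Excess loop delay has been analyzed and compensated for particular modulators \cite{cherry,singh}. In control, delay is known to worsen sensitivity trade-offs \cite{freudenberg} and to raise the required data rate \cite{barforooshan}. We know of no work that determines the optimal decay in $\lambda$ under a delay. The obvious way to tolerate a delay of $m$ samples is to interleave $m$ independent loops. When the latency $\tau=m/\lambda$ is fixed, this gives an MSE of order $1/\lambda$, the same order as without feedback.

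In this paper, we ask whether noise shaping still benefits from oversampling when the latency is fixed. In the model of \cite{ohno}, we show that it does, and by more than any power of $\lambda$. For an ideal low-pass system, the optimal MSE is asymptotic to
\[
\exp\left(-\frac{\ln^2(8\pi\gamma\tau\lambda)-1}{16\tau}-\frac{\pi^2\tau}{3}\right).
\]
We also find the exact exponent for each fixed $m$, and we show that the gain over a quantizer without feedback changes from a power of $\lambda$ to a constant as $\tau/\ln\lambda$ crosses $1/\pi^2$.

We then test these laws on a one-bit quantizer with a noisy comparator, without ignoring overload. We determine the order of the logarithm of its optimal MSE for $m=O(\lambda)$, and the leading constant when also $m/\sqrt\lambda\to\infty$. The lower bounds apply to every nonlinear, time-varying feedback law, even one that knows the whole input in advance. The upper bounds are attained by linear error feedback with a limiter. The latency threshold is again $\pi^{-2}\ln\lambda$. Throughout, the output is reconstructed by a fixed linear system.

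\section{Quantizer with Delayed Error Feedback}
\label{sec:model}

We write transfer functions as power series in the unit delay $\zeta=\mathrm z^{-1}$. For a function on $[-\pi,\pi]$, or on the circle $\zeta=e^{j\omega}$, we put $\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f|^2d\omega$. The notation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

Let $x$ be the input. The static quantizer has input $u$, output $v$, and error $w=v-u$. With a noise shaping filter $R$, the loop is
\begin{equation}
u=x+(R-1)w,\qquad v=x+Rw .
\end{equation}
The loop has {\it delay} $m\ge1$ if $w_k$ is first used at time $k+m$. The admissible filters are then
\begin{equation}
\mathcal R_m=\Big\{1+\sum_{k\ge m}r_k\zeta^k:\ r_k\in\mathbb R,\ \sum_k r_k^2<\infty\Big\}.
\end{equation}
The case studied in \cite{ohno} is $m=1$. The {\it latency} $\tau=m/\lambda$ is the delay measured in Nyquist intervals.

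The signal $v$ drives a bandlimited system, on which we make the following assumption throughout.

\begin{assumption}\label{as:p}
At the oversampling ratio $\lambda\in\{1,2,\dots\}$, the amplitude response of the system is $p_\lambda(\omega)=p(\lambda\omega)$ for $|\omega|\le\pi/\lambda$, and zero otherwise. The function $p\ge0$ is even and continuous on $[-\pi,\pi]$, and $\ln p$ is integrable.
\end{assumption}

The ideal low-pass system is $p\equiv1$. In Sections \ref{sec:model}--\ref{sec:rd}, we also adopt the linear model of \cite{derpich,ohno}.

\begin{assumption}\label{as:w}
The input is wide-sense stationary with zero mean and unit variance. Overload is ignored, $w$ is white and uncorrelated with $x$, and $\sigma_u^2=\gamma\sigma_w^2$ for a given $\gamma>0$.
\end{assumption}

With $\nu=\gamma+1$, it follows that $\sigma_w^2=1/(\nu-\|R\|^2)$. The least MSE at the output of the system is therefore
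\begin{equation}\label{eq:D}
D_m(\nu,\lambda)=\inf_{R\in\mathcal R_m,\ \|R\|^2<\nu}\ \frac{\|p_\lambda R\|^2}{\nu-\|R\|^2}.
\end{equation}
It is nondecreasing in $m$. Without feedback, the MSE is $\|p\|^2/(\gamma\lambda)$.

For $\Lambda>0$, let $A(\Lambda)$ be the root $\alpha$ of
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\ln\Big(1+\frac{p^2(\omega)}{\alpha}\Big)d\omega=\Lambda .
\]
The result of \cite{ohno} reads $D_1(\nu,\lambda)=A(\lambda\ln\nu)$. The function $A$ is decreasing. Jensen's inequality and monotone convergence give
\begin{equation}\label{eq:A}
A(\Lambda)\le\frac{\|p\|^2}{e^\Lambda-1},\qquad A(\Lambda)\sim Ge^{-\Lambda}\quad(\Lambda\to\infty),
\end{equation}
where $G=\exp(\frac1{2\pi}\int_{-\pi}^\pi\ln p^2\,d\omega)$.

Interleaving $m$ loops amounts to using a filter $R(\zeta^m)$. If $m$ divides $\lambda$, a change of variable shows that the best such filter has the MSE
\begin{equation}\label{eq:inter}
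\frac1m\,A\Big(\frac{\lambda\ln\nu}{m}\Big).
\end{equation}

\section{Optimal Filter Under a Delay}

The delay constraint involves the phase of $R$, so we need a spectral factor and not only an amplitude response. For a bounded even function $W\ge0$ on $[-\pi,\pi]$, define
\begin{equation}\label{eq:C}
b_k=\frac1{2\pi\lambda}\int_{-\pi}^{\pi}W(\omega)\cos\frac{k\omega}{\lambda}\,d\omega,\qquad
C(\zeta)=\exp\Big(\frac{b_0}2+\sum_{k\ge1}b_k\zeta^k\Big)=\sum_{k\ge0}c_k\zeta^k .
\end{equation}
Both $C$ and $1/C$ are bounded in the unit disc. On the circle, $|C|^2$ equals $e^{W(\lambda\omega)}$ for $|\omega|\le\pi/\lambda$ and one elsewhere.

The next theorem is our starting point (see Appendix \ref{app:1}). In substance, it combines the prediction principle of \cite[Theorem 2]{ordentlich} with the classical $m$-step predictor of Kolmogorov and Wiener \cite{wiener}.

\begin{theorem}\label{th:1}
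For $\alpha>0$, take $W=\ln(1+p^2/\alpha)$ in \eqref{eq:C} and put $V(\alpha)=\sum_{k<m}c_k^2$. Then $V$ is strictly decreasing, and $D_m(\nu,\lambda)$ is the unique root of $V(\alpha)=\nu$. At this root, an optimal filter is
\begin{equation}\label{eq:Ropt}
R_{opt}(\zeta)=\frac{c_0+c_1\zeta+\dots+c_{m-1}\zeta^{m-1}}{C(\zeta)} .
\end{equation}
\end{theorem}

Truncations of $R_{opt}$ belong to $\mathcal R_m$ and converge to it in norm. Hence FIR filters approach the same MSE.

\section{Rate-Distortion Analysis}
\label{sec:rd}

We first show that a delay acts as a reduction of the SNR. Let $L_n$ be the Laguerre polynomial, so that $L_n(-t)=\sum_i\binom ni t^i/i!$. Define $E_m=E_m(\gamma)>0$ by
\begin{equation}\label{eq:Em}
\int_0^{E_m}e^tL_{m-1}(-t)^2\,dt=\gamma .
\end{equation}
In particular, $E_1=\ln\nu$. The following is proved in Appendix \ref{app:2}.

\begin{theorem}\label{th:2}
For all $m$ and $\lambda$,
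\begin{equation}\label{eq:up}
D_m(\nu,\lambda)\le A(\lambda E_m).
\end{equation}
If $m-1<\lambda/2$, then also
\begin{equation}\label{eq:low}
D_m(\nu,\lambda)\ge A\Big(\frac{\lambda E_m}{\cos(\pi(m-1)/\lambda)}\Big).
\end{equation}
For fixed $m$ and $\gamma$, we thus have $D_m(\nu,\lambda)\sim Ge^{-\lambda E_m}$ as $\lambda\to\infty$. For fixed $\gamma$ and $m\to\infty$,
\begin{equation}\label{eq:Easy}
E_m=\frac{\big(\ln(8\pi\gamma m)+o(1)\big)^2}{16m}.
\end{equation}
\end{theorem}

By \eqref{eq:inter}, interleaving has the exponent $(\ln\nu)/m$. The optimal exponent is larger by a factor of order $\ln^2m$. When the latency is fixed, this factor is what makes the MSE decay faster than any power (see Appendix \ref{app:3}).

\begin{theorem}\label{th:3}
Fix $\gamma$, and let $\lambda\to\infty$ with $\tau=m/\lambda$ in a compact subset of $(0,\infty)$. Then
\begin{equation}\label{eq:main}
D_m(\nu,\lambda)\sim G\exp\left(-\frac{\ln^2(8\pi\gamma\tau\lambda)-1}{16\tau}-\frac{\pi^2\tau}{3}\right).
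\end{equation}
\end{theorem}

Without extra delay, the MSE depends on the resolution and the sampling rate through $\nu^\lambda$. In \eqref{eq:main}, it depends on them through the product $\gamma\lambda$. If one bit multiplies $\gamma$ by four, then one bit is worth a fourfold increase of the sampling rate, as it is without feedback. The MSE, however, falls much faster in this product.

Next we let the latency grow. For $0<\kappa<1/\pi^2$, define $\theta_\kappa\in(0,\pi/2)$ and $\beta(\kappa)$ by
\begin{equation}\label{eq:beta}
\pi\kappa=\frac{\sin^2\theta_\kappa}{2\theta_\kappa+\sin2\theta_\kappa},\qquad
\beta(\kappa)=\frac{\pi}{2\theta_\kappa+\sin2\theta_\kappa}.
\end{equation}
The function $\beta$ decreases from $\infty$ to $1$, and $\beta(\kappa)\sim1/(16\kappa)$ as $\kappa\to0$. Appendix \ref{app:4} proves the following threshold theorem.

\begin{theorem}\label{th:4}
Let $\lambda\to\infty$ and $\tau/\ln\lambda\to\kappa\in(0,\infty)$. The SNR may vary, provided that $\ln\gamma=o(\ln\lambda)$.
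\begin{enumerate}
\item[(a)] If $\kappa<1/\pi^2$, then $D_m(\nu,\lambda)=\lambda^{-\beta(\kappa)+o(1)}$.
\item[(b)] If $\kappa\ge1/\pi^2$, then, with $\omega_\kappa=\sqrt{\pi^2-1/\kappa}$,
\[
\gamma\lambda\,D_m(\nu,\lambda)\to\frac1{2\pi}\int_{-\omega_\kappa}^{\omega_\kappa}p^2(\omega)\,d\omega .
\]
\end{enumerate}
\end{theorem}

Beyond the threshold, the MSE is that of a quantizer without feedback from which the noise in $\omega_\kappa<|\omega|<\pi$ has been removed. An interpretation is that $C$ has a group delay of about $\ln\lambda/(\pi^2-\omega^2)$ Nyquist intervals, and the loop can act only where this exceeds its latency.

\section{Design and Limits of One-Bit Quantizers}

We now drop Assumption \ref{as:w}. Fix $0\le\mu<a<1$, and let the input be any deterministic sequence with $|x_k|\le\mu$. The static quantizer is a noisy comparator with a limited input range:
\begin{equation}
v_k=\operatorname{sign}(u_k+d_k),\qquad |u_k|\le a,\qquad k\ge0 .
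\end{equation}
The $d_k$ are independent, uniform on $[-1,1]$, and not observed. Given the earlier outputs, $v_k=\pm1$ with probabilities $(1\pm u_k)/2$. Restricting $u_k$ to $\pm a$ gives an ideal comparator whose decisions are flipped with probability $(1-a)/2$, so our lower bounds cover that device too. The condition $a<1$ is essential. With $a=1$, a controller could dictate the outputs and would not need to observe them.

A {\it feedback law with delay $m$} chooses $u_k$ as an arbitrary function of $k$, the whole input $x$, and $v_0,\dots,v_{k-m}$. Its MSE is
\begin{equation}\label{eq:mse}
\limsup_{N\to\infty}\frac1N\,\Ex\|p_\lambda e_N\|^2,\qquad e_N(\zeta)=\sum_{k=0}^{N-1}(v_k-x_k)\zeta^k .
\end{equation}
Let $J_m(\lambda)$ be the infimum, over all such laws, of the supremum of \eqref{eq:mse} over the inputs.

Our design treats $\gamma$ as a free parameter that balances shaped noise against overload, as the loading of the quantizer does in \cite{derpich,ordentlich}. With the coefficients $r_i$ of \eqref{eq:Ropt}, we set
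\begin{equation}\label{eq:law}
u_k=\operatorname{sat}_a\Big(x_k+\sum_{i=m}^{k}r_iw_{k-i}\Big),\qquad w_k=v_k-u_k ,
\end{equation}
where $\operatorname{sat}_a$ clips to $[-a,a]$. The clipping error is not fed back, but it is counted in \eqref{eq:mse}. The linear model then bounds the true MSE from both sides (see Appendix \ref{app:5}).

\begin{theorem}\label{th:5}
Put $\nu_0=1/(1-a^2)$. For all $m$, $\lambda$, and $\gamma>0$,
\begin{equation}\label{eq:sand}
D_m(2\nu_0,\lambda)\le J_m(\lambda)\le2\gamma D_m(1+\gamma,\lambda)+8\gamma\|p\|_\infty^2\,e^{-(a-\mu)^2/(2\gamma)} .
\end{equation}
\end{theorem}

The lower bound in \eqref{eq:sand} is not sharp for short delays. There the MSE is governed by rare stretches in which the comparator errors are biased, and a bounded output cannot cancel such a stretch in the band. Taking them into account gives the following result (see Appendix \ref{app:6}).

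\begin{theorem}\label{th:6}
Fix $p$, $a$, and $\mu$, and let $\lambda\to\infty$.
\begin{enumerate}
\item[(a)] If $m=O(\sqrt\lambda)$, then $-\ln J_m(\lambda)\asymp\sqrt\lambda$.
\item[(b)] If $m/\sqrt\lambda\to\infty$ and $m=O(\lambda)$, then
\begin{equation}
-\ln J_m(\lambda)\sim\frac{\lambda}{16m}\ln^2\frac{m^2}{\lambda}.
\end{equation}
\item[(c)] If $\tau/\ln\lambda\to\kappa\in(0,\infty)$, then $J_m(\lambda)=\lambda^{-\beta(\kappa)+o(1)}$ for $\kappa<1/\pi^2$, and $J_m(\lambda)\asymp1/\lambda$ for $\kappa>1/\pi^2$.
\end{enumerate}
The upper bounds on the MSE are attained by laws of the form \eqref{eq:law}. The lower bounds hold for each individual input.
\end{theorem}

At a fixed latency, (b) gives $\ln^2\lambda/(16\tau)$, in agreement with Theorem \ref{th:3}. For $m\sim\lambda^c$ with $1/2<c<1$, the true exponent is asymptotically the fraction $(2-1/c)^2$ of the one predicted by Theorem \ref{th:2}. By (a), exponential decay is impossible with this comparator even for $m=1$, while a delay of order $\sqrt\lambda$ costs at most a constant factor in the exponent.

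\section{Numerical Examples}

Take $\gamma=3$. For $m=2$, equation \eqref{eq:Em} becomes $e^{E}(1+E^2)=4$. The first roots of \eqref{eq:Em} compare with the exponents of interleaving as follows.
\begin{center}
\begin{tabular}{c|cccc}
$m$ & 1 & 2 & 3 & 4\\ \hline
$E_m$ & 1.386 & 0.846 & 0.638 & 0.522\\
$(\ln\nu)/m$ & 1.386 & 0.693 & 0.462 & 0.347
\end{tabular}
\end{center}
For $p\equiv1$, $\lambda=32$, and $m=4$, Theorem \ref{th:2} places the optimal MSE of the linear model between $-75.8$ dB and $-72.5$ dB. The best interleaved design gives $-54.2$ dB. These bounds hold at finite $\lambda$. Theorems \ref{th:3}, \ref{th:4}, and \ref{th:6} are limits on logarithmic scales, and we make no claim about their accuracy at such small ratios.

\section{Conclusions}

We have determined how a loop delay changes the rate-distortion relationship of quantizers with error feedback. In the white-noise model, a fixed delay replaces the exponent $\ln\nu$ by $E_m$, a fixed latency leaves the exponent $\ln^2\lambda/(16\tau)$ to leading order, and the gain in order disappears at $\tau\sim\pi^{-2}\ln\lambda$. The last two laws also hold for a noisy one-bit comparator, where nonlinear feedback cannot improve them. The best constant in Theorem \ref{th:6}(a) remains open.

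\appendices

\section{Proof of Theorem \ref{th:1}}\label{app:1}

For $R\in\mathcal R_m$, the first $m$ coefficients of $CR$ are those of $C$. Since $|C|^2=1+p_\lambda^2/\alpha$,
\begin{equation}\label{eq:key}
\|R\|^2+\|p_\lambda R\|^2/\alpha=\|CR\|^2\ge V(\alpha),
\end{equation}
with equality for the filter \eqref{eq:Ropt}, which lies in $\mathcal R_m$. Thus $V$ is a minimum of affine functions of $1/\alpha$, and so it is continuous. A nonzero $H^2$ function is nonzero almost everywhere on the circle. Hence $\|p_\lambda R_{opt}\|>0$, and $V$ is strictly decreasing.

From $e^{b_0}\le V(\alpha)\le1+\|p_\lambda\|^2/\alpha$, the range of $V$ is $(1,\infty)$. At the root of $V(\alpha)=\nu$, \eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
\|p_\lambda R\|^2\ge\alpha(\nu-\|R\|^2)\quad\text{for all }R\in\mathcal R_m .
\end{equation}
Equality holds for $R_{opt}$, which also shows that $\|R_{opt}\|^2<\nu$. Therefore $D_m=\alpha$.

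\section{Proof of Theorem \ref{th:2}}\label{app:2}

Put $y=\zeta/(1-\zeta)$. Let $T_{k,n}(E)$ be the coefficient of $\zeta^k$ in $y^ne^{Ey}$, and write $T_k=T_{k,0}$. Then $T_k'=\sum_{i<k}T_i$ and $\sum_{k<m}T_k(E)=T_{m,1}(E)=L_{m-1}(-E)$. The function $S(E)=e^E\sum_{k<m}T_k(E)^2$ therefore satisfies $S(0)=1$ and
\[
S'(E)=e^E\Big(\sum_{k<m}T_k^2+2\sum_{i<k<m}T_iT_k\Big)=e^EL_{m-1}(-E)^2 .
\]
So $S$ is increasing and $S(E_m)=\nu$.

Take $\alpha=D_m$ in Theorem \ref{th:1}, so that $D_m=A(\lambda b_0)$. Each $c_k/c_0$ is a polynomial in $b_1,\dots,b_k$ with nonnegative coefficients. Since $|b_k|\le b_0$, we have, for any $W$,
\begin{equation}\label{eq:dom}
|c_k|\le e^{b_0/2}T_k(b_0).
\end{equation}
This gives $\nu\le S(b_0)$, and hence \eqref{eq:up}.

If $m-1<\lambda/2$, then $b_k\ge b':=b_0\cos(\pi(m-1)/\lambda)>0$ for $k<m$. Thus $c_k\ge e^{b'/2}T_k(b')$ and $\nu\ge S(b')$, which is \eqref{eq:low}. For fixed $m$, the arguments of $A$ in the two bounds differ by $O(1/\lambda)$. By \eqref{eq:A}, $D_m\sim Ge^{-\lambda E_m}$.

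To prove \eqref{eq:Easy}, we use the modified Bessel functions $I_n$. For $X>0$ they satisfy $0<I_n=I_{-n}\le I_0\le e^X$, and for fixed $n$ and $X\to\infty$,
\begin{equation}\label{eq:bessel}
I_n(X)=\frac{e^X}{\sqrt{2\pi X}}\Big(1-\frac{4n^2-1}{8X}+\frac{(4n^2-1)(4n^2-9)}{128X^2}+O(X^{-3})\Big).
\end{equation}

\begin{lemma}\label{lem:1}
Let $k\ge1$, $0<E\le1$, $X=2\sqrt{kE}$, and $\eta=\sqrt{k/E}$. For every $n\ge0$, we have $0\le T_{k,n}(E)\le\eta^{n-1}I_{n-1}(X)$. For fixed $n$ and $X\ge1$, we have $T_{k,n}(E)=\eta^{n-1}I_{n-1}(X)(1+O(E))$.
\end{lemma}

\begin{proof}
We have $T_{k,n}=\sum_i\frac{E^i}{i!}\binom{k-1}{q}$, where $q=i+n-1$ and terms with $q<0$ are omitted. Moreover,
\[
\frac{k^q}{q!}\Big(1-\frac{q(q+1)}{2k}\Big)\le\binom{k-1}q\le\frac{k^q}{q!}.
\]
Summing the upper bounds gives $\eta^{n-1}I_{n-1}(X)$. Since $q(q+1)=qi+nq$, summing the lower bounds gives $\eta^{n-1}[(1-E/2)I_{n-1}(X)-(nE/X)I_{n-2}(X)]$.
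\end{proof}

If $E\to0$ and $X=2\sqrt{mE}\to\infty$, the lemma with $n=1$ yields
\[
\int_0^Ee^tL_{m-1}(-t)^2dt\sim\frac1{2m}\int_0^XsI_0(s)^2ds\sim\frac{e^{2X}}{8\pi m}.
\]
For any fixed $\epsilon>0$ and large $m$, the choices $2X=\ln(8\pi\gamma m)\pm\epsilon$ therefore bracket $E_m$. This proves \eqref{eq:Easy}.

\section{Proof of Theorem \ref{th:3}}\label{app:3}

When $m$ is comparable to $\lambda$, the $b_k$ are far from constant and may change sign. The next lemma shows that \eqref{eq:dom} is nevertheless almost an equality.

\begin{lemma}\label{lem:2}
Fix $\tau_0>0$. In \eqref{eq:C}, put $E=b_0$ and $\Omega=\int\omega^2W/\int W$. Suppose that $0<E\le1$, $k\le\tau_0\lambda$, and $X=2\sqrt{kE}$ is sufficiently large. Then
\begin{equation}\label{eq:ck}
c_k=\sqrt{\frac Ek}\,I_1(X)\Big(1-\frac{2\Omega k^2}{\lambda^2X}+O(X^{-2}+E)\Big).
\end{equation}
The required size of $X$ and the implied constant depend only on $\tau_0$.
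\end{lemma}

\begin{proof}
As formal power series,
\[
\sum_{i\ge1}e^{ji\theta}\zeta^i=\frac{e^{j\theta}y}{1-(e^{j\theta}-1)y}.
\]
Hence $\sum_{i\ge1}b_i\zeta^i=\sum_{n\ge0}h_ny^{n+1}$, where
\[
h_n=\frac1{2\pi\lambda}\int_{-\pi}^\pi W(\omega)e^{j\omega/\lambda}(e^{j\omega/\lambda}-1)^nd\omega,\qquad |h_n|\le E(\pi/\lambda)^n .
\]
As $W$ is even, Taylor's formula gives
\[
h_0=E+O(E\lambda^{-2}),\quad h_1=O(E\lambda^{-2}),\quad h_2=-E\Omega\lambda^{-2}+O(E\lambda^{-4}).
\]

Let $\eta=\sqrt{k/E}$. Then $E\eta=X/2$, $\eta/\lambda\le2\tau_0/X$, and $1/\lambda\le4\tau_0/X^2$. Give a series $\sum a_ny^n$ the submultiplicative norm $\sum|a_n|\eta^n$. The term $E\Omega\lambda^{-2}y^3$ has norm $2\Omega k^2/(\lambda^2X)=O(1/X)$. The series $\sum h_ny^{n+1}-Ey+E\Omega\lambda^{-2}y^3$ has norm at most
\[
O(1/\lambda)+\frac X2\sum_{n\ge3}\Big(\frac{2\pi\tau_0}X\Big)^n=O(X^{-2}).
\]
Exponentiating, we obtain
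\[
C=e^{E/2}e^{Ey}\Big(1-E\Omega\lambda^{-2}y^3+\sum_{n\ge1}a_ny^n\Big),\qquad\sum_n|a_n|\eta^n=O(X^{-2}).
\]
Thus $c_k=e^{E/2}(T_{k,0}-E\Omega\lambda^{-2}T_{k,3}+\sum a_nT_{k,n})$. By Lemma \ref{lem:1}, the last sum is $O(X^{-2}\eta^{-1}I_0(X))$. Applying that lemma to the first two terms, with $I_2/I_1=1+O(1/X)$, gives \eqref{eq:ck}.
\end{proof}

Take $\alpha=D_m$ in Theorem \ref{th:1}, and put $E=b_0$ and $X=2\sqrt{mE}$. Let $m'=\min(m,\lfloor\lambda/3\rfloor)$. Theorem \ref{th:2} and $D_m\ge D_{m'}$ give $E_m\le E\le2E_{m'}$. Consequently, $X\asymp\ln\lambda$, $E\asymp\ln^2\lambda/\lambda$, and $\alpha\to0$. In $W=\ln(1/\alpha)+\ln(p^2+\alpha)$, the second term is bounded in $L_1$. Hence $\Omega\to\pi^2/3$.

The function $g(t)=(E/t)I_1(2\sqrt{Et})^2$ is increasing. From $(I_0^2-I_1^2)'(s)=2I_1(s)^2/s$ and \eqref{eq:bessel},
\[
\int_0^mg(t)\,dt=E\big(I_0(X)^2-I_1(X)^2-1\big)=\frac{e^{2X}}{8\pi m}\Big(1+\frac1{4X}+O(X^{-2})\Big).
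\]
The sum $\sum_{k=1}^{m-1}g(k)$ differs from this integral by at most $g(m)$, a relative error $O(X/m)$.

By \eqref{eq:dom} and Lemma \ref{lem:1}, $c_k^2\le e^Eg(k)$. The indices $1\le k\le m(1-X^{-1/2})$ thus contribute at most a fraction $O(Xe^{-\sqrt X})$ of the integral, both to $\sum g(k)$ and to $\sum c_k^2$. For the remaining $k<m$, Lemma \ref{lem:2} gives, uniformly,
\[
c_k^2=g(k)\Big(1-\frac{4\pi^2\tau^2}{3X}+o(1/X)\Big).
\]
Finally, $\sum_{k=1}^{m-1}c_k^2=\nu-e^E=\gamma(1+o(1/X))$. Taking logarithms,
\[
\ln(8\pi\gamma m)=2X+\frac1{4X}-\frac{4\pi^2\tau^2}{3X}+o(1/X).
\]
We square this and use $4X^2=16\tau\lambda E$ to find
\[
\lambda E=\frac{\ln^2(8\pi\gamma m)-1}{16\tau}+\frac{\pi^2\tau}3+o(1).
\]
Since $D_m=A(\lambda E)\sim Ge^{-\lambda E}$, the theorem follows.

\section{Proof of Theorem \ref{th:4}}\label{app:4}

We evaluate $V(\alpha)$ at trial values $\alpha=e^{-\ell}$ with $\ell\asymp\ln\lambda$. Let $M$ be the measure on $[0,\infty)$ with mass $\lambda\alpha(c_0^2-1)$ at zero and mass $\lambda\alpha c_k^2$ at $k/(\lambda\ell)$ for $k\ge1$. Its total mass is $\|p\|^2$, and
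\begin{equation}\label{eq:VM}
\lambda\alpha\,(V(\alpha)-1)=M([0,\tau/\ell)).
\end{equation}
Put $B=[-\pi,\pi]$, and extend $W$ by zero to the circle of length $2\pi\lambda$. For $s>0$, Parseval's identity on $|\zeta|=e^{-s/\lambda}$ gives
\begin{equation}\label{eq:lap}
\int e^{-2s\ell t}dM(t)=\frac{\alpha}{2\pi}\int_{-\pi\lambda}^{\pi\lambda}\big(e^{(\Pi_s*W)(\omega)}-1\big)d\omega .
\end{equation}
Here $\Pi_s$ is the Poisson kernel, a probability density on that circle. Uniformly for bounded $s$ and $|\omega|\le\pi\lambda+\pi$,
\begin{equation}\label{eq:pois}
\Pi_s(\omega)=\frac1{2\pi\lambda}\operatorname{Re}\coth\frac{s+j\omega}{2\lambda}=\frac{s}{\pi(s^2+\omega^2)}+O(1/\lambda).
\end{equation}
Recall that $W=\ell+\ln(p^2+\alpha)$ on $B$, with the second term bounded in $L_1$.

{\it Part (a).} For fixed $s$, \eqref{eq:pois} shows that, uniformly in $|\omega|\le\pi\lambda$,
\[
\frac{(\Pi_s*W)(\omega)}\ell=\frac1\pi\Big(\arctan\frac{\pi-\omega}s+\arctan\frac{\pi+\omega}s\Big)+o(1).
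\]
The main term is largest at $\omega=0$. Bound \eqref{eq:lap} from below by integrating near zero, and from above by using $e^z-1\le ze^z$ and $\int\Pi_s*W=O(\ell)$. This gives
\[
\frac1\ell\ln\int e^{-2s\ell t}dM(t)\to\Phi(s):=\frac2\pi\arctan\frac\pi s-1 .
\]
Put $t_s=-\Phi'(s)/2=1/(\pi^2+s^2)$. If $\tau/\ell\to t_s$, then
\begin{equation}\label{eq:ld}
\ell^{-1}\ln M([0,\tau/\ell))\to\Phi(s)+2st_s ,
\end{equation}
by the tilting argument of the G\"artner--Ellis theorem \cite{dembo}. Indeed, the upper bound is Chernoff's inequality. For the lower bound, take $s'>s$. Since $\Phi$ is differentiable, Chernoff's inequality shows that the probability measure proportional to $e^{-2s'\ell t}dM$ concentrates at $t_{s'}<t_s$. So the lower limit in \eqref{eq:ld} is at least $\Phi(s')+2s't_{s'}$, and we let $s'\downarrow s$.

Now fix $\theta\in(0,\pi/2)$, and choose $s=\pi\cot\theta$ and $\ell=(\pi^2\kappa/\sin^2\theta)\ln\lambda$. Then $\tau/\ell\to t_s$, and the limit in \eqref{eq:ld} is $(2\theta+\sin2\theta)/\pi-1$. By \eqref{eq:VM},
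\[
V(\alpha)-1=\lambda^{\pi\kappa h(\theta)-1+o(1)},\qquad h(\theta)=\frac{2\theta+\sin2\theta}{\sin^2\theta}.
\]
Since $h'=-4\theta\cos\theta/\sin^3\theta$, the function $h$ decreases from $\infty$ to $\pi$. As $\gamma=\lambda^{o(1)}$, Theorem \ref{th:1} gives, for large $\lambda$, $D_m>\alpha$ if $\theta<\theta_\kappa$ and $D_m<\alpha$ if $\theta>\theta_\kappa$. Letting $\theta\to\theta_\kappa$ proves (a), because $\pi^2\kappa/\sin^2\theta_\kappa=\beta(\kappa)$.

{\it Part (b).} Take $\alpha=q/(\gamma\lambda)$ with $q>0$ fixed, so that $\tau/\ell\to\kappa$. Put $s=\sigma/\ell$ with $\sigma>0$ fixed. At each interior point $\omega$ of $B$ with $p(\omega)>0$, \eqref{eq:pois} and the continuity of $p$ give
\[
\ell\,(1-\Pi_s*1_B)\to\frac{2\sigma}{\pi^2-\omega^2},\qquad \Pi_s*\big(1_B\ln(p^2+\alpha)\big)\to\ln p^2 .
\]
By Jensen's inequality, $0\le\alpha(e^{\Pi_s*W}-1)\le\Pi_s*(p^21_B)$. This majorant is bounded, and its integral outside $B$ equals $\int_Bp^2(1-\Pi_s*1_B)\to0$. Dominated convergence in \eqref{eq:lap} yields
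\[
\int e^{-2\sigma t}dM(t)\to\frac1{2\pi}\int_Bp^2(\omega)e^{-2\sigma/(\pi^2-\omega^2)}d\omega .
\]
By the continuity theorem for Laplace transforms, $M$ converges weakly to the image of $p^2d\omega/2\pi$ under $\omega\mapsto1/(\pi^2-\omega^2)$. This image has no atoms. Hence \eqref{eq:VM} tends to the number $q_0$ on the right side of (b), and $(V(\alpha)-1)/\gamma\to q_0/q$. For large $\lambda$, Theorem \ref{th:1} gives $\gamma\lambda D_m<q$ if $q>q_0$, and $\gamma\lambda D_m>q$ if $q<q_0$. This proves (b).

\section{Proof of Theorem \ref{th:5}}\label{app:5}

Under any feedback law, the errors $w_k=v_k-u_k$ are martingale differences. Given the past, $w_k$ has variance $1-u_k^2$ and lies in an interval of length two.

{\it Upper bound.} Under \eqref{eq:law}, $v=x+R_{opt}w+o$, where the clipping error satisfies $|o_k|\le(|s_k|-(a-\mu))_+$ and $s_k=\sum_{i=m}^kr_iw_{k-i}$. Since $\sum_{i\ge m}r_i^2<\gamma$, the Azuma--Hoeffding inequality gives $\Pr(|s_k|>t)\le2e^{-t^2/(2\gamma)}$. Integrating,
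\[
\Ex o_k^2\le4\gamma e^{-(a-\mu)^2/(2\gamma)} .
\]
Let $R^{(i)}$ consist of the first $i$ terms of $R_{opt}$. The $w_k$ are orthogonal with variance at most one. So the part of $p_\lambda e_N$ due to $w$ has mean energy at most $\sum_{i=1}^N\|p_\lambda R^{(i)}\|^2$. After division by $N$, this bound tends to $\|p_\lambda R_{opt}\|^2\le\gamma D_m(1+\gamma,\lambda)$. The inequality $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$ completes the estimate.

{\it Lower bound.} If $Z_i$ are orthogonal real random variables with $\Ex Z_i^2\le Q$, and $U$ is a random element of a Hilbert space, Bessel's inequality gives
\begin{equation}\label{eq:bes}
\sum_i\|\Ex[Z_iU]\|^2\le Q\,\Ex\|U\|^2 .
\end{equation}
Fix any law and any input. For $k<N$, take $Z_k=w_k/(1-u_k^2)$, for which $Q=\nu_0$. We have $\Ex[Z_kv_i]=0$ for $i<k$, and $\Ex[Z_kv_k]=1$. For $k<i<k+m$, the value $u_i$ is determined before time $k$, so $\Ex[Z_kv_i]=\Ex[Z_ku_i]=0$. Thus $\Ex[Z_ke_N]=\zeta^kR_k$ with $R_k\in\mathcal R_m$.

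Applying \eqref{eq:bes} to $\sum_{i<N}v_i\zeta^i$ gives $\sum_k\|R_k\|^2\le\nu_0N$. Applying it to $p_\lambda e_N$ and using \eqref{eq:key2}, we obtain
\[
\nu_0\Ex\|p_\lambda e_N\|^2\ge D_m(2\nu_0,\lambda)\sum_{k<N}\big(2\nu_0-\|R_k\|^2\big)\ge\nu_0N\,D_m(2\nu_0,\lambda).
\]

\section{Proof of Theorem \ref{th:6}}\label{app:6}

Part (c) follows from Theorem \ref{th:4} and \eqref{eq:sand} with $\gamma=1/\ln^2\lambda$. For this choice, the overload term is smaller than every power of $\lambda$.

In case (b), put $Y=\ln(m^2/\lambda)$, so that $Y\to\infty$ and $Y^2/m\to0$. Treating $m\le\lambda^{3/4}$ and $m>\lambda^{3/4}$ separately shows that
\begin{equation}\label{eq:neg}
\ln m+\lambda/m=o(\lambda Y^2/m).
\end{equation}

\subsection{Upper bounds in (a) and (b)}

Given $X$, put $E=X^2/(4m)$, and choose $\gamma$ so that $E_m(\gamma)=E$. For $E\le1$, Lemma \ref{lem:1} and \eqref{eq:Em} give $\gamma\le Ee^{E+2X}$. By \eqref{eq:up} and \eqref{eq:A}, $D_m(1+\gamma,\lambda)\le\|p\|^2/(e^{\lambda E}-1)$.

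In case (a), we may increase the delay and assume that $m\asymp\sqrt\lambda$. With $X=1$, we have $\gamma=O(\lambda^{-1/2})$ and $\lambda E\asymp\sqrt\lambda$. Both terms on the right of \eqref{eq:sand} are then at most $e^{-c\sqrt\lambda}$ for some $c>0$.

In case (b), take $X=(1-\epsilon)Y/2$ with $\epsilon\in(0,1)$ fixed. Then
\[
\lambda E=(1-\epsilon)^2\frac{\lambda Y^2}{16m}\to\infty,\qquad \gamma\lambda E\le\frac{X^4}{16}e^{E-\epsilon Y}\to0 .
\]
Hence \eqref{eq:sand} gives $J_m\le e^{-\lambda E}$ for large $\lambda$, and $\epsilon$ is arbitrary.

\subsection{Bounded sequences with a prescribed beginning}

The lower bounds rest on a subarc inequality of the kind studied by Borwein and Erd\'elyi \cite{borwein}. Here a whole initial block is prescribed, and we need the constant in the exponent. For $0\le k<n$, let
\[
\phi_k=\frac16\sum_{i=0}^3\binom3i\binom ki n^{-i}\in(0,1).
\]

\begin{lemma}\label{lem:3}
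Given $p$, $\tau_0>0$, and $\epsilon\in(0,1)$, there are $E_*,X_*>0$ with the following property. Let $n\le\tau_0\lambda$, $E\le E_*$, $X=2\sqrt{nE}\ge X_*$, and $X^4e^{-X}\le\delta\le1$. If a polynomial $F=\sum f_k\zeta^k$ has $|f_k|\le2$ for all $k$ and $f_k=\delta\phi_k$ for $k<n$, then
\[
\|p_\lambda F\|^2\ge e^{-\lambda E/(1-\epsilon)} .
\]
\end{lemma}

\begin{proof}
The constants $c,K>0$ below depend only on $p$, $\tau_0$, and $\epsilon$. The zeros of $p$ form a closed null set. So there is a smooth even $\chi$ with $0\le\chi\le1$, compact support in $\{|\omega|<\pi:p(\omega)>0\}$, and mean $\bar\chi\ge1-\epsilon$ over $[-\pi,\pi]$. Take $W=\lambda E\chi/\bar\chi$ in \eqref{eq:C}. Then $b_0=E$, and $C$ is smooth on the circle. Put
\[
\rho=1-\frac1n,\qquad H(\zeta)=\frac{(1-\zeta)^2}{n(1-\rho\zeta)^3}.
\]
We estimate the coefficient $\Gamma$ of $\zeta^{n-1}$ in $FHC$ in two ways.

The numbers $6\phi_k$ are the first $n$ coefficients of $(1+y/n)^3/(1-\zeta)=(1-\rho\zeta)^3/(1-\zeta)^4$. Hence $FH=\delta/(6n(1-\zeta)^2)+O(\zeta^n)$, and
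\[
\Gamma=\frac\delta{6n}\sum_{k<n}(n-k)c_k .
\]
By Lemma \ref{lem:2}, if $E_*$ is small, there is a constant $X_0$ such that $c_k\ge\frac12\sqrt{E/k}\,I_1(2\sqrt{kE})$ whenever $2\sqrt{kE}\ge X_0$. There are $O(1/E)$ other indices $k\ge1$, and each has $|c_k|=O(E)$ by \eqref{eq:dom} and Lemma \ref{lem:1}. Together with $k=0$, they contribute $O(\delta)$ to $\Gamma$. At least $n/(2X)$ indices satisfy $n/X\le n-k\le2n/X$, and each of them has $c_k\ge XI_1(X-2)/(4n)$. For large $X_*$, therefore,
\begin{equation}\label{eq:G1}
\Gamma\ge c\,\delta X^{-3/2}e^X\ge cX^{5/2}.
\end{equation}

On the circle, write $C=1/\bar C+(C-1/\bar C)$. The second term vanishes wherever $\chi(\lambda\omega)=0$, because $|C|=1$ there. Elsewhere its modulus is at most $e^{\lambda E/(2(1-\epsilon))}$, and $p_\lambda\ge c$. Put $\psi=1/(n|1-\rho\zeta|)$, so that $\psi\le1$ and $\|\psi\|^2\le1/n$. From $|1-\zeta|\le2|1-\rho\zeta|$, we get $|H|\le4\psi$ and $|H'|\le16n\psi$. If $\hat g_k$ are the Fourier coefficients of $g=H/\bar C$, then
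\begin{equation}\label{eq:G2}
\Gamma\le2\sum_{k\in\mathbb Z}|\hat g_k|+Ke^{\lambda E/(2(1-\epsilon))}\|p_\lambda F\| .
\end{equation}

To bound the sum, note that $\zeta C'/C=\sum_{k\ge1}kb_k\zeta^k$ and $kb_k=\lambda E\,\xi(k/\lambda)$, where
\[
\xi(t)=\frac{t}{2\pi\bar\chi}\int_{-\pi}^\pi\chi(\omega)\cos\omega t\,d\omega
\]
is a fixed Schwartz function. Multiplication by $(1-\zeta)^2$ takes second differences of the coefficients. Thus, on the circle,
\[
|1-\zeta|^2|C'/C|\le|b_1|+E\int_0^\infty|\xi''(t)|\,dt\le KE .
\]
Since $|C|\ge1$, it follows that $|g|\le4\psi$ and $|dg/d\omega|\le K(n+En^2)\psi$. The Cauchy--Schwarz inequality with the weights $n^2+k^2$ gives
\[
\sum_k|\hat g_k|\le K\Big(\sqrt n\,\|g\|+\frac{\|dg/d\omega\|}{\sqrt n}\Big)\le K(1+nE)\le KX^2 .
\]
For large $X_*$, this is negligible compared with \eqref{eq:G1}, and \eqref{eq:G2} proves the lemma.
\end{proof}

\subsection{Lower bounds in (a) and (b)}

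Fix any law and any input. Divide time into blocks $\{in,\dots,in+n-1\}$, $0\le i<\lfloor N/n\rfloor$. For each block, we construct two probability laws that may differ from the true one only in the conditional distributions of the outputs in that block. Let $Z_i$ be the difference of their densities with respect to the true law. It depends only on the outputs up to the end of the block, and it has mean zero given those before the block. So the $Z_i$ are orthogonal.

The number $\Ex[Z_iv_k]$ is the difference between the two means of $v_k$. It vanishes for $k<in$ and is always at most two in modulus. We shall arrange that it equals $\delta\phi_{k-in}$ within the block. Then $\Ex[Z_ie_N]=\zeta^{in}F_i$ with $F_i$ as in Lemma \ref{lem:3}. If $\Ex Z_i^2\le Q$, \eqref{eq:bes} shows that the MSE \eqref{eq:mse} is at least
\begin{equation}\label{eq:conv}
\frac{1}{nQ}\,e^{-\lambda E/(1-\epsilon)} .
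\end{equation}

In case (b), take $n=m$, $\delta=\sqrt\lambda/m=e^{-Y/2}$, $X=(1+\epsilon)Y/2$, and $E=X^2/(4m)$. For large $\lambda$, the hypotheses of Lemma \ref{lem:3} hold and $\delta\le1-a$. Put
\[
Z_i=\prod_{k=0}^{n-1}\Big(1+\frac{\delta\phi_k\,w_{in+k}}{1-u_{in+k}^2}\Big)-1 .
\]
The factors are nonnegative and have conditional mean one. Their product is the density of a law under which $v_{in+k}$ has conditional mean $u_{in+k}+\delta\phi_k$. Because of the delay, $u_{in+k}$ depends only on the outputs before the block, whose law is unchanged. Hence the mean of $v_{in+k}$ rises by exactly $\delta\phi_k$. Successive conditioning gives $\Ex Z_i^2\le(1+\nu_0\delta^2)^m\le e^{\nu_0\lambda/m}$. By \eqref{eq:conv},
\[
-\ln J_m\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\frac{\lambda Y^2}{16m}+\frac{\nu_0\lambda}m+\ln m .
\]
In view of \eqref{eq:neg}, and since $\epsilon$ is arbitrary, this completes (b).

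In case (a), take $n=\lceil\sqrt\lambda\rceil$, $\delta=1$, $\epsilon=1/2$, a large constant $X$, and $E=X^2/(4n)$. Put $Z_i=Z_i^+-Z_i^-$, where
\[
Z_i^\pm=\prod_{k=0}^{n-1}\frac{1\pm\phi_kv_{in+k}/2}{1+u_{in+k}v_{in+k}} .
\]
Under these densities, the outputs in the block are independent with means $\pm\phi_k/2$, whatever the feedback does. We may take $Q=(2/(1-a))^{2n}$. Since $\lambda E=O(\sqrt\lambda)$, \eqref{eq:conv} gives $-\ln J_m=O(\sqrt\lambda)$, which completes (a).

\end{document}
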